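# Monte Carlo Planning: Optimal Sample Complexity by Random Interpolation of the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a simulator, one can plan in a discounted Markov decision process or turn-based game at a cost that does not depend on the number of states. We study how this cost depends on the accuracy $\varepsilon$. First, we show that the optimal entropy-regularized policy can be sampled *exactly*, and its value estimated *without bias*, at finite expected cost in arbitrary state and action spaces. Regularized planning therefore has sample complexity $\Theta(\varepsilon^{-2}\log(1/\delta))$ at confidence $1-\delta$, improving on the $\tilde O(\varepsilon^{-4})$ bound of SmoothCruiser. Second, we show that unregularized planning with $m$ actions and effective depth $T$ has sample complexity $m^{\Theta(T)}$. Up to the constant in the exponent, this closes the gap left by Kearns, Mansour and Ng. Both results adapt a device from Hessian-aided policy gradient methods: the difference of two consecutive iterates is estimated from one trajectory drawn at a uniformly random point between them.

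## 1 Introduction

Kearns, Mansour and Ng (2002) showed that the optimal value of one state of a Markov decision process (MDP) can be estimated at a cost independent of the size of the state space. Suppose there are $m$ actions, rewards lie in $[0,1]$, and the discount factor is $\gamma$. Write $H=1/(1-\gamma)$, and let $T=H\log(H/\varepsilon)$ be the effective depth for accuracy $\varepsilon$. Their sparse sampling algorithm makes $(mH/\varepsilon)^{O(T)}$ simulator calls. Their lower bound, which hides a reward in a deterministic tree, gives $m^{\Omega(T)}$, and they left the gap open. Multilevel Picard iteration (Beck et al., 2023) lowers the upper bound to $(mH)^{O(T)}$. This is polynomial in $1/\varepsilon$, but it is not polynomial in the lower bound.

Entropy regularization makes the Bellman backup smooth. Grill et al. (2019) used this in SmoothCruiser, which needs $\tilde O(\varepsilon^{-4})$ calls for MDPs and turn-based games with finitely many actions. Dam (2026) obtains $\tilde O(\varepsilon^{-3})$ for a backup smoothed by optimal transport. For general action spaces, Meunier et al. (2025) obtain a polynomial whose degree depends on the parameters of the problem. The known lower bound is $\Omega(\varepsilon^{-2})$, the cost of estimating one mean.

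**Table 1.** Simulator calls in arbitrary state spaces. In the regularized rows, all parameters except $\varepsilon$ are fixed.

| Setting | Earlier upper bound | This paper | Lower bound |
|---|---|---|---|
| Unregularized, $m$ actions | $(mH)^{O(T)}$ | $m^{O(T)}$ | $m^{\Omega(T)}$ |
| Regularized, $m$ actions | $\tilde O(\varepsilon^{-4})$; $\tilde O(\varepsilon^{-3})$ for another backup | $O(\varepsilon^{-2})$ | $\Omega(\varepsilon^{-2})$ |
| Regularized, any actions | $\mathrm{poly}(1/\varepsilon)$ | $O(\varepsilon^{-2})$ | $\Omega(\varepsilon^{-2})$ |

All these methods apply a nonlinear backup to approximate values and pay to reduce the resulting bias. This raises the following question.

> *Is planning in a random environment more than polynomially harder than exhaustive search in a deterministic one, and does regularized planning converge more slowly than a Monte Carlo average?*

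We show that the answer to both parts is no.

### 1.1 Summary of contributions

- At temperature $\lambda$, we sample the optimal regularized policy exactly with at most $e^{H/\lambda+3H}$ expected calls, and we give a bounded unbiased estimator of its value. This yields the optimal dependence on $\varepsilon$ and $\delta$. For general action spaces, the factor $e^{H/\lambda}$ is necessary.

- With $m$ actions, we show that halving the temperature multiplies the cost by only $m^{O(H)}$. This gives the bound $m^{O(T)}$ for unregularized MDPs and turn-based games.

- We extend the rate $\varepsilon^{-2}$ to other smooth backups, including those of regularized zero-sum games with simultaneous moves.

### 1.2 Related work

The earlier bounds above and the attributions below are quoted from memory. No proof depends on them.

**Random interpolation.** The (N)-HARPG method of Fatkhullin, Barakat, Kireeva and He (2023), which builds on Shen et al. (2019) and Salehkaleybar et al. (2022), estimates the change of a policy gradient between two iterates. It draws a uniform point between them and runs a fresh trajectory there. The estimate is unbiased, scales with the step, and needs no importance weights. We apply this idea to consecutive iterates of value iteration. The same integral identity underlies path sampling (Gelman and Meng, 1998).

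**Exact simulation.** Several of our ingredients are standard:

- Poisson thinning for exponential weights (Beskos et al., 2006; Dughmi et al., 2017).
- The killing-and-resampling description of Feynman–Kac flows (Del Moral and Miclo, 2000).
- The control of a recursive sampler by a branching process (Anand and Jerrum, 2022).
- Bernoulli factories built from Bernstein polynomials (Nacu and Peres, 2005; Holtz et al., 2011), and the random choice of one term of a series (Rhee and Glynn, 2015).

Syed and Wang (2023) reach $O(\varepsilon^{-2})$ for smooth nested expectations of *fixed* depth. Their constant grows with the depth, which in discounted planning diverges as $\varepsilon\to0$.

**Composition of regularized policies.** Lemma 2 below is a variant of the divergence corrections of Hunt et al. (2019) and Adamczyk et al. (2023). We add an exact simulation of the corrected problem.

## 2 Preliminaries

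### 2.1 Problem formulation

Let $\mathcal S$ and $\mathcal A$ be standard Borel spaces, and let $\gamma\in(0,1)$. A simulator call at $(s,a)$ uses fresh randomness to return a reward in $[0,1]$ with mean $r(s,a)$ and a state drawn from $P(\cdot|s,a)$. We write $PV(s,a)=\int V(s')P(ds'|s,a)$.

A known sign $\sigma(s)\in\{+1,-1\}$ tells whether the player at $s$ maximizes or minimizes. MDPs have $\sigma\equiv1$. The planner can also draw from a reference policy $\mu(\cdot|s)$. All data are measurable, and logarithms are natural unless a base is shown.

At temperature $\lambda>0$, the backup of a bounded function $q:\mathcal A\to\mathbb R$ and its gradient are
$$
\Phi_s(q)=\sigma\lambda\log\int e^{\sigma q(a)/\lambda}\mu(da|s),\qquad
\nabla\Phi_s(q)(da)=e^{\sigma(q(a)-\Phi_s(q))/\lambda}\mu(da|s),
$$
where $\sigma=\sigma(s)$. The backup vanishes at $0$ and is $1$-Lipschitz in the supremum norm. Hence the equations
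$$
Q^\lambda=r+\gamma PV^\lambda,\qquad V^\lambda(s)=\Phi_s(Q^\lambda(s,\cdot))
$$
have a unique bounded solution. The optimal policy is $\pi^\lambda(\cdot|s)=\nabla\Phi_s(Q^\lambda(s,\cdot))$.

By *the $m$-action case* we mean that $|\mathcal A|=m\ge2$ and $\mu$ is uniform. In this case $V^0$ denotes the unregularized value, whose backup is a maximum or a minimum. The two backups differ by at most $\lambda\log m$, so
$$
\|V^\lambda-V^0\|_\infty\le\lambda H\log m. \tag{1}
$$
The Shannon-entropy backup of Grill et al. differs from ours by the known term $\sigma(s)\lambda\log m$. This term can be moved into the reward, which is then rescaled.

### 2.2 Sample complexity

A planner is $(\varepsilon,\delta)$-correct on a class of problems if, for every problem and every given state, it returns the value within $\varepsilon$ with probability at least $1-\delta$. We write $\mathcal N(\varepsilon,\delta)$ for the least worst-case number of simulator calls of such a planner. Throughout, $0<\delta\le1/16$, and $c,c'$ denote positive absolute constants.

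### 2.3 Fractional horizons

Set $V_t=0$ for $t<0$. For real $t\ge0$, define
$$
Q_t=\min\{t,1\}\,r+\gamma PV_{t-1},\qquad V_t(s)=\Phi_s(Q_t(s,\cdot)),\qquad \pi_t(\cdot|s)=\nabla\Phi_s(Q_t(s,\cdot)).
$$
At integer $t$, this is value iteration. Between two integers, the reward of the last step is switched on linearly. The subscript $t=\infty$ denotes $Q^\lambda$, $V^\lambda$ and $\pi^\lambda$.

We also define functions with values in $[0,1]$ by
$$
q_t=r\ \ (0\le t<1),\qquad q_t=Pv_{t-1}\ \ (t\ge1),\qquad v_t(s)=\int q_t(s,a)\,\pi_t(da|s).
$$
Thus $q_t(s,a)$ is the expected *last* reward of a trajectory that starts at $(s,a)$ and then follows $\pi_{t-1},\dots,\pi_{t-\lfloor t\rfloor}$.

**Lemma 1 (Interpolation).** *For every $t\in[0,\infty]$,*
$$
Q_t=\int_0^t\gamma^{\lfloor u\rfloor}q_u\,du,\qquad V_t=\int_0^t\gamma^{\lfloor u\rfloor}v_u\,du.
$$

## 3 Interpolation-Based Planning Algorithms

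### 3.1 Exact sampling along the horizon

**Motivation.** Sampling $\pi^\lambda$ requires estimates of $Q^\lambda$, and these require samples of $\pi^\lambda$ at later states. If each call creates several calls of the same kind, the recursion need not stop. Lemma 1 changes its structure. The increment $Q_{n+1}-Q_n$ equals $\gamma^n$ times the mean of a single bit, generated at a uniform point of $[n,n+1]$. Long horizons are therefore consulted rarely, and each call only creates calls with shorter horizons.

> **Algorithm 1: Coin and Value**
>
> $\mathsf{Coin}(u,s,a)$:
> 1. For $k=1,\dots,\lfloor u\rfloor$: draw $s\leftarrow s'\sim P(\cdot|s,a)$, then set $a\leftarrow\mathsf{Act}(u-k,s)$.
> 2. Obtain a reward $R$ at $(s,a)$ and return a Bernoulli$(R)$ bit.
>
> $\mathsf{Value}(s)$:
> 1. Draw $U$ with density $h(u)=\gamma^{\lfloor u\rfloor}/H$ on $[0,\infty)$.
> 2. Set $a\leftarrow\mathsf{Act}(U,s)$ and return $H\cdot\mathsf{Coin}(U,s,a)$.

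> **Algorithm 2: $\mathsf{Act}(t,s)$, for $t\in[0,\infty]$**
> 1. Draw $a\sim\mu(\cdot|s)$.
> 2. Draw a Poisson process on $[0,t)$ with intensity $\kappa(u)=\gamma^{\lfloor u\rfloor}/\lambda$.
> 3. For each of its points $u$, in increasing order, set $X\leftarrow\mathsf{Coin}(u,s,a)$. If $X$ is unfavourable to the player at $s$ (that is, $0$ for a maximizer or $1$ for a minimizer), replace $a\leftarrow\mathsf{Act}(u,s)$.
> 4. Return $a$.

The intensity has total mass $H/\lambda$, so there are finitely many points even when $t=\infty$.

### 3.2 Halving the temperature

In the $m$-action case we can avoid running Algorithm 2 at a low temperature. Put $\tau=1/(2\log m)$. Given $\pi=\pi^{2\lambda}$, let $\chi(s)=\sum_a\pi(a|s)^2\in[1/m,1]$. Define an *auxiliary problem* with the same $P$, $\gamma$ and $\sigma$, with temperature $\tau$, and with reference policy and reward
$$
\nu(a|s)=\frac{\pi(a|s)^2}{\chi(s)},\qquad \tilde r(s,a)=\frac12+\sigma(s)\,\tau\log(m\chi(s))\in[0,1].
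$$

**Lemma 2 (Halving).** *The optimal policy of the auxiliary problem is $\pi^\lambda$, and its value $\tilde V$ satisfies*
$$
V^\lambda=V^{2\lambda}+\frac{\lambda}{\tau}\Big(\tilde V-\frac H2\Big).
$$

The auxiliary problem can be simulated exactly from samples of $\pi$ (Lemma 7), and its temperature does not depend on $\lambda$.

> **Algorithm 3: Cooling**
> 1. Let $J\ge0$ be the least integer with $2^J\lambda\ge\tau$, and set $\lambda_j=2^{J-j}\lambda$.
> 2. Stage $0$ is the original problem at temperature $\lambda_0$.
> 3. For $1\le j\le J$, stage $j$ is the auxiliary problem built from $\pi^{\lambda_{j-1}}$. Each sample of that policy is produced on demand by $\mathsf{Act}(\infty,\cdot)$ at stage $j-1$.
> 4. For an action, run $\mathsf{Act}(\infty,s)$ at stage $J$.
> 5. For a value, let $X_j$ be the output of $\mathsf{Value}(s)$ at stage $j$, and return $X_0+\sum_{j=1}^J(\lambda_j/\tau)(X_j-H/2)$.

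## 4 Sample Complexity Analysis

### 4.1 Arbitrary action spaces

Write $C_\lambda=e^{H/\lambda+3H}$.

**Theorem 1 (Exact planning).** *Let $\lambda>0$ and $s\in\mathcal S$. Algorithms 1 and 2 terminate almost surely, and the following hold.*

*(i) $\mathsf{Act}(\infty,s)$ has law $\pi^\lambda(\cdot|s)$. Its expected numbers of simulator calls and of reference draws are each at most $C_\lambda$.*

*(ii) $\mathsf{Value}(s)\in\{0,H\}$ has mean $V^\lambda(s)$. Its expected numbers of simulator calls and of reference draws are each at most $\lambda C_\lambda/H$.*

**Corollary 1.** *Let $\lambda\le1$ and $\varepsilon\le\lambda/24$. Over all state and action spaces, the complexity of estimating $V^\lambda$ satisfies*
$$
c\,\lambda^2e^{H/\lambda}\,\frac{\log(1/\delta)}{\varepsilon^2}\ \le\ \mathcal N(\varepsilon,\delta)\ \le\ c'\,\lambda He^{H/\lambda+3H}\,\frac{\log(1/\delta)}{\varepsilon^2}.
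$$

These results need no regularity of the transitions and no relation between $\gamma$ and $\lambda$.

### 4.2 Finitely many actions

**Theorem 2 (Exact planning at low temperature).** *In the $m$-action case, let $\lambda\le1$ and $K=4m^2(e^3m^2)^H$, so that $K\le m^{11H}$. Algorithm 3 returns*

*(i) an action with law $\pi^\lambda(\cdot|s)$, using at most $K^{J+1}$ simulator calls in expectation;*

*(ii) an unbiased estimate of $V^\lambda(s)$ that lies in a fixed interval of length $3H$, using at most $2K^{J+1}$ simulator calls in expectation.*

**Corollary 2 (Regularized planning).** *In the setting of Theorem 2, let $\varepsilon\le H/12$. Then*
$$
c\,H^2\,\frac{\log(1/\delta)}{\varepsilon^2}\ \le\ \mathcal N(\varepsilon,\delta)\ \le\ m^{c'H\log(2/\lambda)}\,\frac{\log(1/\delta)}{\varepsilon^2}.
$$

**Corollary 3 (Unregularized planning).** *Let $m\ge2$, $\gamma\ge1/2$, $\varepsilon\le H/9$ and $T=H\log(H/\varepsilon)$. For MDPs, and also for turn-based games, the complexity of estimating $V^0$ satisfies*
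$$
m^{T/16}\ \le\ \mathcal N(\varepsilon,\delta)\ \le\ m^{c'T}\log(1/\delta).
$$
*In an MDP, one can also execute an $\varepsilon$-optimal stationary policy with at most $m^{c'T}$ expected calls per action.*

The lower bound uses deterministic MDPs. Random transitions and an opponent therefore increase the worst-case complexity at most polynomially.

### 4.3 Other smooth backups

We now replace the entropic backup in Section 2 by a more general one.

**Assumption 1.** There are $m$ actions. Each known backup $\Phi_s:\mathbb R^m\to\mathbb R$ is $C^1$, vanishes at $0$, and has its gradient in the probability simplex. There are constants $\eta,M>0$ such that, for all $s$, each component of $p\mapsto\nabla\Phi_s(Hp)$ is $C^4$ on $[0,1]^m$, is at least $\eta$, and has partial derivatives of orders $0$ to $4$ bounded by $M$.

An example is a zero-sum game with simultaneous moves. An action is then a pair of moves, $q$ is a matrix, and
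$$
\Phi(q)=\max_x\min_y\big\{x^\top qy-\lambda\,\mathrm{KL}(x\|\mathrm{unif})+\lambda\,\mathrm{KL}(y\|\mathrm{unif})\big\}.
$$
The saddle point is unique and interior. The Hessian there is invertible, because its diagonal blocks are definite with opposite signs. By the implicit function theorem, $\nabla\Phi(q)=xy^\top$ is smooth. It is also positive, so compactness provides $\eta$ and $M$.

**Theorem 3 (Smooth backups).** *Under Assumption 1, let $N=48m^3M/\eta$ and $C=\exp(H(3+\log N)^2)$. The optimal policy can be sampled exactly with at most $C$ expected simulator calls. The value has an unbiased $\{0,H\}$-valued estimator with at most $HC$ expected calls. Hence $\mathcal N(\varepsilon,\delta)=\Theta(\varepsilon^{-2}\log(1/\delta))$ for $\varepsilon\le H/12$, with the other parameters fixed.*

## 5 Concluding Remarks

Random interpolation of the horizon removes the bias from regularized planning. This gives the Monte Carlo rate with regularization and, after repeated cooling, the right order of the exponent without it.

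Two questions remain. We have not determined the constant in the exponent of $m^{\Theta(T)}$. Also, SmoothCruiser applies to backups whose gradient is only Lipschitz, while Theorem 3 needs more smoothness, and we have not determined the rate for that larger class. Our constants are large, as the lower bounds require, and we make no claim about practical performance.

# Appendix

## A Proof Sketch of the Main Results

**Step 1. Interpolation.** Differentiating in the horizon writes $Q_t$ as an integral of coin biases. This makes $\pi_t$ the law of a reference action conditioned to survive a killing process.

**Step 2. Size of the recursion.** The calls are dominated by a branching process that does not depend on the MDP. Its mean size obeys a delay inequality with a bounded supersolution.

**Step 3. Exactness.** Whenever the last replacement in Algorithm 2 occurs, the surviving action has law $\pi_t$.

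**Step 4. Cooling.** Each halving of the temperature is one application of Theorem 1 at temperature $\tau$.

## B Useful Lemmas

**Proof of Lemma 1.** We show by induction on $n$ that $Q_t(s,a)$ and $V_t(s)$ are continuous on $[n,n+1]$, with derivatives $\gamma^nq_t(s,a)$ and $\gamma^nv_t(s)$ in the interior.

On $[0,1]$ we have $Q_t=tr$, so the claim holds for $Q$. Suppose it holds for $Q$ on $[n,n+1]$. Since $Q_t$ and its derivative are uniformly bounded, we may differentiate under the integral that defines $\Phi_s$:
$$
\partial_tV_t(s)=\int\partial_tQ_t(s,a)\,\pi_t(da|s)=\gamma^nv_t(s).
$$
Under Assumption 1, the same identity is the chain rule. On $[n+1,n+2]$ we have $Q_t=r+\gamma PV_{t-1}$. Dominated convergence gives continuity and $\partial_tQ_t=\gamma^{n+1}Pv_{t-1}=\gamma^{n+1}q_t$, which completes the induction.

Integrating from $Q_0=V_0=0$ proves the lemma for finite $t$. Value iteration converges uniformly, which gives the case $t=\infty$. ∎

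**Lemma 3.** *Suppose a procedure invokes a subroutine $I$ times and decides on each invocation from the past. If each invocation has conditional expected cost at most $b$, the total expected cost is at most $b\,\mathbb EI$.*

**Proof.** The event $\{I\ge i\}$ is determined before invocation $i$, so that invocation contributes at most $b\,\mathbb P(I\ge i)$. Sum over $i$. ∎

**Lemma 4.** *Suppose an unbiased estimator of the value lies in an interval of length $\ell\ge\varepsilon$ and uses at most $b$ calls in expectation. Then $\mathcal N(\varepsilon,\delta)\le c'b\,\ell^2\varepsilon^{-2}\log(1/\delta)$.*

**Proof.** Average $n=\lceil2\ell^2/\varepsilon^2\rceil$ independent copies, and return $0$ instead if the batch would exceed $8nb$ calls. By the inequalities of Chebyshev and Markov, the result is within $\varepsilon$ with probability at least $1-\frac18-\frac18$. By Hoeffding's inequality, the median of $\lceil8\log(1/\delta)\rceil$ independent batches fails with probability at most $\delta$. ∎

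## C Proof of Theorem 1

Consider the following random tree. A node with label $t$ draws a Poisson process of intensity $\kappa$ on $[0,t)$. Each point $u$ produces $\lfloor u\rfloor+1$ children, with labels $u,u-1,\dots,u-\lfloor u\rfloor$.

The Poisson processes in Algorithm 2 do not depend on states or actions. The tree can therefore be drawn in advance, and the invocations of $\mathsf{Act}$ form a subtree of it. Each invocation makes one reference draw. Each point $u$ directly causes $\lfloor u\rfloor+1$ simulator calls, one per child. So if the tree has $n$ nodes, there are at most $n$ reference draws and at most $n-1$ simulator calls.

**Lemma 5.** *Let $\rho=\kappa+\min\{\sqrt\kappa,1/\kappa\}$ and $G(t)=\exp\int_0^t\rho(u)\,du$. Then $G(\infty)\le C_\lambda$ and, for all $t\in[0,\infty]$,*
$$
1+\int_0^t\kappa(u)\sum_{k=0}^{\lfloor u\rfloor}G(u-k)\,du\le G(t). \tag{2}
$$
*The tree with root label $t$ has expected size at most $G(t)$.*

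**Proof.** We first check that $\rho(1-e^{-\rho})\ge\kappa$.

- If $\kappa\le1$, then $\rho^2-\kappa(1+\rho)=\rho\sqrt\kappa-\kappa\ge0$. Hence $\rho(1-e^{-\rho})\ge\rho^2/(1+\rho)\ge\kappa$.
- If $\kappa>1$, then $\rho e^{-\rho}\le1/\rho\le1/\kappa=\rho-\kappa$.

As $\rho$ is an increasing function of $\kappa$, it is nonincreasing in $u$. Thus $G(u-k)\le e^{-k\rho(u)}G(u)$, and
$$
\kappa(u)\sum_{k=0}^{\lfloor u\rfloor}G(u-k)\le\frac{\kappa(u)G(u)}{1-e^{-\rho(u)}}\le\rho(u)G(u).
$$
The right side equals $G'(u)$ almost everywhere, so integration gives (2).

The numbers $\kappa(n)$ are geometric with ratio $\gamma$. Therefore
$$
\log G(\infty)=\frac H\lambda+\sum_{\kappa(n)>1}\frac1{\kappa(n)}+\sum_{\kappa(n)\le1}\sqrt{\kappa(n)}
\le\frac H\lambda+\frac1{1-\gamma}+\frac1{1-\sqrt\gamma}\le\frac H\lambda+3H.
$$

Finally, let $G_j(t)$ be the expected number of nodes of depth at most $j$. Then $G_0=1\le G$, and $G_{j+1}(t)$ is the left side of (2) with $G_j$ in place of $G$. By induction $G_j\le G$ for all $j$, and monotone convergence completes the proof. ∎

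**Lemma 6.** *Suppose every recursive invocation $\mathsf{Act}(u,s')$ made by $\mathsf{Act}(t,s)$, directly or through $\mathsf{Coin}$, is replaced by a fresh sample of $\pi_u(\cdot|s')$. Then the output has law $\pi_t(\cdot|s)$.*

**Proof.** Under this hypothesis, $\mathsf{Coin}(u,s,a)$ has mean $q_u(s,a)$. A point $u$ therefore triggers the replacement of $a$ with probability $b_u(a)$, which equals $1-q_u(s,a)$ if $\sigma(s)=1$ and $q_u(s,a)$ otherwise.

Let $B_u(a)=\int_0^u\kappa(w)b_w(a)\,dw$. By Lemma 1, $B_u(a)+\sigma(s)Q_u(s,a)/\lambda$ does not depend on $a$. Hence, for normalizing constants $Z_u$,
$$
\pi_u(da|s)=Z_u^{-1}e^{-B_u(a)}\mu(da|s).
$$

Let $t_0=0$. For $j\ge1$, let $t_j$ be the point of the $j$th replacement, with $t_j=\infty$ if there is none. When $t_j$ is finite, a fresh action is drawn there from $\pi_{t_j}$. This includes $j=0$, since $\pi_0=\mu$. By the strong Markov property and Poisson thinning, an action $a$ drawn at $t_j$ is kept to the end with probability $e^{-B_t(a)+B_{t_j}(a)}$. So for every measurable $E\subseteq\mathcal A$,
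$$
\mathbb P(\text{exactly }j\text{ replacements, output}\in E)=\mathbb E\Big[\mathbf 1\{t_j<\infty\}\frac{Z_t}{Z_{t_j}}\Big]\,\pi_t(E|s).
$$
Summing over $j$ shows that the law of the output is a multiple of $\pi_t(\cdot|s)$. Both are probability measures, so they are equal. ∎

**End of the proof of Theorem 1.** Lemma 5 gives termination and the cost bound in (i).

Let $\mathsf{Act}^{(0)}$ be an ideal sampler of $\pi_t$. Let $\mathsf{Act}^{(j+1)}$ be Algorithm 2 with its recursive invocations sent to $\mathsf{Act}^{(j)}$. By Lemma 6 and induction, every $\mathsf{Act}^{(j)}$ is exact. With shared randomness, $\mathsf{Act}$ and $\mathsf{Act}^{(j)}$ agree unless the tree reaches depth $j$. The probability of that event tends to zero, so $\mathsf{Act}(t,s)$ has law $\pi_t(\cdot|s)$ for all $t\in[0,\infty]$.

By Lemma 1, it follows that $\mathbb E\,\mathsf{Value}(s)=H\int_0^\infty h(u)v_u(s)\,du=V^\lambda(s)$. Given $U=u$, this procedure makes $\lfloor u\rfloor+1$ direct simulator calls and invokes $\mathsf{Act}$ at the labels $u,\dots,u-\lfloor u\rfloor$. Both of its counts thus have conditional mean at most $\sum_{k=0}^{\lfloor u\rfloor}G(u-k)$. Since $h=\lambda\kappa/H$, inequality (2) bounds their expectations by $\lambda C_\lambda/H$. ∎

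## D Proof of Theorem 2

**Proof of Lemma 2.** Put $D=(V^\lambda-V^{2\lambda})/\lambda$, so that $Q^\lambda-Q^{2\lambda}=\lambda\gamma PD$. By definition,
$$
m\pi^\lambda=e^{\sigma(Q^\lambda-V^\lambda)/\lambda},\qquad (m\pi)^2=e^{\sigma(Q^{2\lambda}-V^{2\lambda})/\lambda}.
$$
Dividing these identities gives $\pi^\lambda=m\chi\,\nu\,e^{\sigma(\gamma PD-D)}$.

Set $W=\tau D+H/2$. Since $(1-\gamma)H=1$, we have $\tilde r+\gamma PW-W=\sigma\tau\log(m\chi)+\tau(\gamma PD-D)$. Hence
$$
\pi^\lambda=\nu\,e^{\sigma(\tilde r+\gamma PW-W)/\tau}.
$$
Summing over actions shows that $W$ solves the Bellman equation of the auxiliary problem. Thus $W=\tilde V$, and the last display identifies $\pi^\lambda$ as its optimal policy. ∎

**Lemma 7.** *Given a sampler of $\pi$, one can draw from $\nu(\cdot|s)$ with at most $2m$ samples in expectation. One can also generate a reward in $[0,1]$ with mean $\tilde r(s,a)$, using at most $4m(m-1)$ samples in expectation.*

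**Proof.** For the first claim, draw pairs from $\pi(\cdot|s)$ until the two actions agree. The common action has law $\nu(\cdot|s)$, and the expected number of samples is $2/\chi\le2m$.

For the second, draw $2m$ actions. Let $n_a$ count the occurrences of $a$, and let $Y$ be the fraction of pairs of distinct draws that disagree. Then $\mathbb EY=1-\chi$. Since $\sum_an_a^2\ge4m$,
$$
Y=\frac{4m^2-\sum_an_a^2}{2m(2m-1)}\le y:=\frac{2m-2}{2m-1}.
$$
Put $\Lambda=\sum_{k\ge1}y^k/k=\log(2m-1)$, so that $1<\Lambda\le2\log m$. Draw $k\ge1$ with probability $y^k/(k\Lambda)$. Take independent copies $Y_1,\dots,Y_k$ of $Y$, and set $L=\Lambda\prod_{i\le k}(Y_i/y)$. Then $0\le L\le2\log m$ and
$$
\mathbb EL=\sum_{k\ge1}\frac{(1-\chi)^k}{k}=-\log\chi.
$$
The reward $\frac12+\sigma(s)\tau(\log m-L)$ therefore lies in $[0,1]$ and has mean $\tilde r(s,a)$. It uses $2m\,\mathbb Ek=2m(2m-2)/\Lambda\le4m(m-1)$ samples in expectation. ∎

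**End of the proof of Theorem 2.** Note that $K=4m^2C_\tau$. We show by induction that stage $j$ samples $\pi^{\lambda_j}$ exactly, with at most $K^{j+1}$ expected calls to the original simulator. For $j=0$ this follows from Theorem 1, because $\lambda_0\ge\tau$.

Let $j\ge1$. Lemma 7 simulates stage $j$ exactly, so Theorem 1 and Lemma 2 show that its sampler has law $\pi^{\lambda_j}$. One auxiliary simulator call and one auxiliary reference draw together need one original call and, in expectation, at most $4m^2-2m$ samples from stage $j-1$. By Theorem 1 and Lemma 3, the expected cost is at most
$$
C_\tau\big(1+(4m^2-2m)K^j\big)\le K^{j+1}.
$$
This proves (i).

The value estimate is unbiased, by Theorem 1(ii) and by summing Lemma 2 over the stages. If $J=0$, its range has length $H$. If $J\ge1$, then $\sum_{j\ge1}\lambda_j\le\lambda_0<2\tau$, so its range has length at most $3H$.

Since $\tau/H\le1$, the calculation above also bounds the cost of $X_j$ by $K^{j+1}$ for $j\ge1$. Since $\lambda_0\le2$, the cost of $X_0$ is at most $2C_\tau\le K$. The total is at most $2K^{J+1}$. ∎

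## E Proofs of the Corollaries

### E.1 Upper bounds

For Corollaries 1 and 2, apply Lemma 4 to Theorems 1 and 2. In the second case, use $J\le\lceil\log_2(1/\lambda)\rceil$ and absorb $H^2$ into the exponent.

For Corollary 3, take $\lambda=\tau\varepsilon/H$. Then $J=\lceil\log_2(H/\varepsilon)\rceil$, and (1) gives $\|V^\lambda-V^0\|_\infty\le\varepsilon/2$. Lemma 4 at accuracy $\varepsilon/2$ gives a cost of
$$
O\big(K^{J+1}(H/\varepsilon)^2\log(1/\delta)\big)\le m^{c'T}\log(1/\delta).
$$
In an MDP,
$$
V^\lambda(s)=\sum_a\pi^\lambda(a|s)\,(r+\gamma PV^\lambda)(s,a)-\lambda\,\mathrm{KL}\big(\pi^\lambda(\cdot|s)\,\|\,\mu(\cdot|s)\big).
$$
Dropping the last term and iterating shows that the unregularized return of $\pi^\lambda$ is at least $V^\lambda\ge V^0-\varepsilon/2$. Theorem 2(i) executes this policy.

### E.2 Lower bounds

We use the Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6): the two error probabilities of any test between laws $\mathbb P_0$ and $\mathbb P_1$ sum to at least $\frac12e^{-\mathrm{KL}(\mathbb P_0\|\mathbb P_1)}$. For Bernoulli laws with means $p_0$ and $p_1$, the divergence is at most $(p_1-p_0)^2/(p_1(1-p_1))$. As $\delta\le1/16$, a test on $n$ independent bits with both errors at most $2\delta$ therefore requires
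$$
n\ge\frac{p_1(1-p_1)}{4(p_1-p_0)^2}\log\frac1\delta. \tag{3}
$$

**Corollary 2.** Take one state, at which every action pays a Bernoulli$(p)$ reward. Its value is $Hp$. A correct planner distinguishes $p_0=\frac12$ from $p_1=\frac12+3\varepsilon/H\le\frac34$, and (3) gives the claim. The same argument applies under Assumption 1, because such backups map a constant vector to that constant.

**Corollary 1.** Give the root $m$ actions and a uniform reference policy. Declare each action good independently with probability $p$. A good action pays $1$ and leads to an absorbing state that pays $1$. Any other action pays $0$ and leads to an absorbing state that pays $0$. Put $x=e^{H/\lambda}\ge2$. As $m\to\infty$, the value of the root converges in probability to
$$
g(p)=\lambda\log(1+p(x-1)).
$$
On $[0,1/x]$ we have $g'\ge\lambda x/4$. Take $p_0=1/(2x)$ and $p_1=p_0+12\varepsilon/(\lambda x)\le1/x$. Then $g(p_1)-g(p_0)\ge3\varepsilon$.

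For large $m$, the value is within $\varepsilon/4$ of $g(p_i)$ with probability at least $1-\delta$ under hypothesis $i$. A correct planner thus yields a test with both errors at most $2\delta$. Each call reveals at most one new independent label, so (3) applies. Since $p_1(1-p_1)\ge1/(4x)$, the planner needs at least $\lambda^2x\log(1/\delta)/(2304\,\varepsilon^2)$ calls.

**Corollary 3.** We follow the construction of Kearns et al. Take a deterministic $m$-ary tree of depth $n=\lfloor\frac H2\log\frac H{3\varepsilon}\rfloor$ with absorbing leaves. The hypotheses give $n\ge\max\{1,T/8\}$.

If all rewards vanish, the value of the root is $0$. If a single leaf pays $1$, the value is $\gamma^nH\ge e^{-2n/H}H\ge3\varepsilon$. Run a planner with budget $b$ on the zero instance. Some leaf is queried with probability at most $b/m^n$. Placing the reward at that leaf changes the law of the output by at most $b/m^n$ in total variation. Correctness forces $b\ge(1-2\delta)m^n\ge m^{n/2}\ge m^{T/16}$. ∎

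## F Proof of Theorem 3

We first construct a sampler for a single backup.

**Lemma 8.** *Let $f$ map $[0,1]^m$ into the probability simplex of $\mathbb R^m$. Suppose its components are $C^4$, are at least $\eta$, and have partial derivatives of orders $0$ to $4$ bounded by $M$. Given coins with unknown means $p_1,\dots,p_m$, one can sample exactly from $f(p)$ with at most $N=48m^3M/\eta$ flips in expectation.*

**Proof.** Let $\|g\|_k$ be the largest supremum norm of a partial derivative, of order at most $k$, of a component of $g$. Let $\hat p_n$ be the vector of empirical means from $n\ge4$ flips of each coin, and let $\mathcal B_ng(p)=\mathbb Eg(\hat p_n)$ be the Bernstein polynomial of $g$.

Differentiating this polynomial and writing finite differences as integrals gives, for $|\alpha|\le4$,
$$
\partial^\alpha\mathcal B_ng(p)=\Big(\prod_i\prod_{l=0}^{\alpha_i-1}(1-l/n)\Big)\,\mathbb E\,\partial^\alpha g(Y).
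$$
Here $nY_i$ is the sum of a Binomial$(n-\alpha_i,p_i)$ variable and $\alpha_i$ uniform variables on $[0,1]$, all independent. In particular, $\|\mathcal B_ng\|_4\le\|g\|_4$.

For $|\alpha|\le2$, the prefactor is at least $1-1/n$. Moreover, $\|\mathbb EY-p\|_1\le1/n$ and $\mathbb E\|Y-p\|_1^2\le m^2/n$. Taylor's theorem then yields
$$
\|g-\mathcal B_ng\|_k\le\frac{3m^2}{n}\|g\|_{k+2},\qquad k\in\{0,2\}. \tag{4}
$$

Set $n_0=\lceil5m^2M/\eta\rceil$, $n_j=4^jn_0$, $g_0=f$ and $g_{j+1}=g_j-\mathcal B_{n_j}g_j$. Then $\|g_j\|_4\le2^jM$. Applying (4) once for $j=1$ and twice for $j\ge2$ gives
$$
\|g_1\|_0\le\frac{3m^2M}{n_0},\qquad \|g_j\|_0\le\frac{9m^4\,2^{j-2}M}{n_{j-1}n_{j-2}}=\frac{144\,m^4M}{n_0^2}\,8^{-j}.
$$
Hence $\|g_j\|_0\le\eta\,\omega_j$ for all $j\ge1$, where the weights $\omega_j=7\cdot8^{-j}$ sum to one.

Draw $j\ge1$ with probability $\omega_j$, and form
$$
\xi=f(\hat p_{n_0})+g_j(\hat p_{n_j})/\omega_j.
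$$
The entries of $\xi$ are nonnegative. They sum to one, because those of $g_j$ sum to zero for $j\ge1$. Also $\mathbb E\xi=\sum_{j\ge0}(g_j-g_{j+1})(p)=f(p)$. An action drawn from $\xi$ therefore has law $f(p)$. The expected number of flips is at most $mn_0(1+7\sum_{j\ge1}2^{-j})=8mn_0\le N$. ∎

**End of the proof of Theorem 3.** Keep Algorithm 1, and redefine $\mathsf{Act}(t,s)$ as the sampler of Lemma 8 for $f(p)=\nabla\Phi_s(Hp)$. To flip coin $a$, draw $U$ with density $h$. Return $\mathsf{Coin}(U,s,a)$ if $U<t$, and return $0$ otherwise.

All recursive invocations have finite labels below $t-1$. If they are exact, Lemma 1 shows that coin $a$ has mean $Q_t(s,a)/H$. By induction on $\lceil t\rceil$, $\mathsf{Act}(t,s)$ terminates and has law $\pi_t(\cdot|s)$ for finite $t$. The case $t=\infty$ follows, and $\mathsf{Value}$ is unbiased as before.

Let $c_n$ be one plus the supremum, over $s$ and $t\le n$, of the expected number of simulator calls. A flip with $\lfloor U\rfloor=j$ costs at most $\sum_{i=0}^jc_i$ in expectation. With $w_j=N\gamma^j$, Lemma 3 gives
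$$
c_n\le1+\sum_{j<n}w_j\sum_{i=0}^jc_i\qquad(n=0,1,\dots,\infty).
$$

Put $\rho_j=w_j+\sqrt{w_j}$ and $\Gamma_n=\prod_{j<n}(1+\rho_j)$. The $\rho_j$ decrease and satisfy $w_j(1+\rho_j)\le\rho_j^2$. Therefore
$$
w_j\sum_{i=0}^j\Gamma_i\le w_j\,\frac{1+\rho_j}{\rho_j}\,\Gamma_j\le\Gamma_{j+1}-\Gamma_j,
$$
and induction gives $c_n\le\Gamma_n$, including for $n=\infty$.

At most $1+H\log N$ indices have $w_j>1$, and each of them has $1+\rho_j\le3N$. The remaining indices contribute at most $2/(1-\sqrt\gamma)\le4H$ to $\log\Gamma_\infty$. Hence
$$
\log\Gamma_\infty\le(1+H\log N)\log(3N)+4H\le H(3+\log N)^2.
$$
So $\mathsf{Act}$ costs at most $C$, and $\mathsf{Value}$ costs at most $C\,\mathbb E[\lfloor U\rfloor+1]=HC$. Lemma 4 and the first lower bound of Appendix E.2 give the stated sample complexity. ∎
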